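# A Stochastic Backtracking Method With Optimal Adaptation to Local Concavity for Nonconvex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex-concave problems $\min_x\max_y g(x)+f(x,y)-h(y)$, where $f$ is $L$-smooth and is accessed through unbiased gradients of variance at most $\sigma^2$. Existing complexity bounds charge the worst concavity modulus to every iteration. We determine how much backtracking can save when the modulus is unknown and varies with $x$. Let $\bar\kappa$ and $\hat\kappa$ be the average and the maximum of a local condition number along descent paths, $n_y$ the dual dimension, and $\Delta$ the initial gap. For $\sigma\ge\epsilon$ and $n_y\geq3$, the complexity of finding an $\epsilon$-stationary point of the Moreau envelope of the primal function is
$$\tilde\Theta\big(\min\{n_y\bar\kappa,\ \hat\kappa\}\,L\Delta\sigma^2\epsilon^{-4}\big).$$
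The lower bound applies to all randomized algorithms. The upper bound rests on a backtracking test that tilts the dual problem in a random direction. The resulting method needs no concavity modulus and no bound on the dual domain. It halts with a certified answer, at an additive cost that we show is unavoidable.

## 1 Introduction

Let $\mathcal X=\mathbb R^{n_x}$ and $\mathcal Y=\mathbb R^{n_y}$. This paper concerns the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)\triangleq g(x)+f(x,y)-h(y),\tag{1}$$
where $g,h$ are closed convex, and $f$ is $L$-smooth, concave in $y$, and available only through stochastic gradients. If $f(x,\cdot)$ is $\mu$-strongly concave for all $x$, the problem is *weakly convex-strongly concave* (WCSC), with condition number $\kappa=L/\mu$. If $\mu=0$, it is *weakly convex-merely concave* (WCMC). In robust learning and Lagrangian problems, the conditioning of the dual changes along a run as losses or constraints become active.

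***Our goals:*** Aybat et al. (2024) brought backtracking to the stochastic version of (1) with two aims: to dispense with global problem constants, and to profit from better local ones. Their method SGDA-B achieves the first aim, but its bounds involve global constants. They also regard the gradients of the primal function and of its Moreau envelope as impossible to evaluate under noise, and test a different quantity. We ask whether a stochastic method can test primal stationarity without knowing $\mu$, and pay only for the concavity that it meets.

***Challenges:*** A step that underestimates the Lipschitz constant reveals the mistake nearby. A step that overestimates concavity need not. The dual objective may rise along one hidden direction with a slope far below the noise, and its distant maximizer may reverse the primal gradient. A test must exclude this in every direction and at every distance.

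***Our contributions:*** Let $T\approx L\Delta/\epsilon^2$, and count oracle calls in units of $\sigma^2/\epsilon^2\ge1$. Logarithms and the cost of initialization are omitted here.

1. *Local adaptation is possible.* Our method Prox-B pays at each iterate for the squared Gaussian width of the set of nearly optimal multipliers (Theorem 1). This is at most $n_y$ times the local condition number. A variant costs $T\min\{n_y\bar\kappa,\hat\kappa\}+n_y\hat\kappa$ without knowing $\bar\kappa$, $\hat\kappa$ or $\Delta$ (Theorem 2).
2. *Its price is the dual dimension.* A method that is told the local condition numbers needs only $T\bar\kappa$. Without them, every method needs $T\min\{n_y\bar\kappa,\hat\kappa\}$, even if it knows $\bar\kappa$ and $\hat\kappa$ (Theorem 3).
3. *The usual stationarity metrics separate.* With $\mu$ unknown, checking the gradient map of $f$ costs $1$. Checking the Moreau gradient costs $n_y\kappa$, and checking the primal gradient costs $n_y^2\kappa^2$. The last two costs are optimal (Theorems 4 and 5).

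| Work | Metric | Agnostic to $\mu$ | Leading term |
|---|---|---|---|
| SGDA-B (Aybat et al., 2024) | M2 | yes | $\kappa^3\epsilon^{-4}$; $\epsilon^{-7}$ if $\mu=0$ |
| SAPD+ (X. Zhang et al., 2022), SPDE (H. Zhang et al., 2026) | M3 | no | $\kappa\epsilon^{-4}$; $\epsilon^{-6}$ if $\mu=0$ |
| Theorem 2 (upper bound) | M3 | yes | $\min\{n_y\bar\kappa,\hat\kappa\}\epsilon^{-4}$ |
| Theorem 3 (lower bound) | M3 | n/a | $\min\{n_y\bar\kappa,\hat\kappa\}\epsilon^{-4}$ |

*Table 1: Stochastic oracle complexities. One always has $\bar\kappa\le\hat\kappa\le1+\min\{8\kappa,L^2\mathcal D_y^2/\epsilon^2\}$, where $\mathcal D_y$ is the diameter of $\operatorname{dom}h$. The ratio $\hat\kappa/\bar\kappa$ can be of order $T$.*

***Outline:*** Section 2 reviews earlier work and Section 3 states the method. Upper bounds are proved in Section 4 and lower bounds in Section 5.

***Notations.*** $B(z,r)$ is a closed Euclidean ball, $t_+=\max\{t,0\}$, and $e_1$ is the first coordinate vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde in $\tilde{\mathcal O}$ or $\tilde\Theta$ hides logarithmic factors, including $\log(1/p)$ for a failure probability $p$.

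## 2 Related work

Let $\Phi(x)=\sup_y\{f(x,y)-h(y)\}$ and $F=g+\Phi$. We keep the labels of Aybat et al. (2024) for three stationarity metrics.

- **(M1)** is the norm of the gradient map built from $\nabla\Phi$.
- **(M2)** is the norm of the gradient map built from $\nabla f$ at a pair $(x,y)$. Since proximal maps are nonexpansive, one minibatch estimates it.
- **(M3)** is $\|\nabla\varphi(x)\|$, where $\varphi(x)=\min_u\{F(u)+L\|u-x\|^2\}$.

Here $x$ is called *$\epsilon$-stationary* if $\|\nabla\varphi(x)\|\le\epsilon$.

**Existing work for the stochastic setting.** With known constants, SAPD+ and SPDE attain the rates in Table 1. Matching lower bounds are due to Zhou (2026) and S. Zhang et al. (2026) for WCSC problems, and to Wu et al. (2026) for WCMC problems. Parameter-agnostic methods include NeAda (Yang et al., 2022), TiAda (Li et al., 2022) and AdaSGDA (Zhai et al., 2026). With exact gradients, Ma et al. (2026) and Ke et al. (2026) search for the modulus. To our knowledge, no earlier stochastic bound averages the condition number along the run.

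**Existing work on certificates and adaptation.** Stopping rules in convex optimization use a bounded domain (Lan et al., 2012; Gladin, 2026) or a known modulus (Grimmer and Li, 2023). Zhu et al. (2016) measure local difficulty by the size of a flat set. Carmon and Hinder (2024) study the price of unknown parameters in convex problems.

Several of our tools are borrowed. The proximal outer loop follows Rafique et al. (2018), and the inner solver is that of Juditsky et al. (2011). The median selection goes back to Nemirovski and Yudin (see Hsu and Sabato, 2016). On quadratics, our test reduces to random probing of an inverse matrix (Dixon, 1983; Hutchinson, 1989).

The lower bounds use the Bernoulli oracle of Arjevani et al. (2023) and place information in the dual, as Zhou (2026) and S. Zhang et al. (2026) do. Their geometry is akin to the hardness of estimating the diameter of a convex body (Brieden et al., 2001).

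## 3 Assumptions and Algorithmic Framework

**Assumption 1.** The functions $g,h$ are proper, closed and convex. On the closure of $\operatorname{dom}g\times\operatorname{dom}h$, the gradient $\nabla f$ is $L$-Lipschitz and $f(x,\cdot)$ is concave. The function $F$ is finite somewhere, and $F^*=\inf F>-\infty$.

**Assumption 2.** An oracle call at $(x,y)\in\operatorname{dom}g\times\operatorname{dom}h$ uses fresh randomness. It returns a vector with mean $\nabla f(x,y)$ and mean squared error at most $\sigma^2$.

A method is given $L,\sigma,\epsilon,g,h$ and a point $(x^0,y^0)\in\operatorname{dom}g\times\operatorname{dom}h$. The number $\Delta$ is any upper bound on $\varphi(x^0)-F^*$.

Write $\hat x$ for the minimizer defining $\varphi(x)$, and put
$$\mathcal L_x(u,y)=\mathcal L(u,y)+L\|u-x\|^2,\qquad q_x(y)=\min_u\mathcal L_x(u,y).$$
The function $\mathcal L_x$ is $L$-strongly convex in $u$, and $q_x$ is closed and concave. The minimax theorem gives $\sup q_x=\varphi(x)$.

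**Definition 1.** The set of nearly optimal multipliers at $x$ is
$$S(x)=\{y:\ q_x(y)\ge\varphi(x)-\epsilon^2/L\}.$$
Let $w(S)=\mathbf E\sup_{y,y'\in S}\langle\xi,y-y'\rangle$ with $\xi\sim N(0,I)$. The *local condition number* and the *local width number* are
$$\kappa(x)=1+\frac{L^2}{\epsilon^2}\big(\operatorname{diam}S(x)\big)^2,\qquad \omega(x)=1+\frac{L^2}{\epsilon^2}\,w(S(x))^2 .$$

If $S(x)$ is bounded, then $q_x$ has a maximizer $y^*$, and $(\hat x,y^*)$ is a saddle point of $\mathcal L_x$.

**Lemma 1.** One has $\frac2\pi\kappa(x)\le\omega(x)\le n_y\kappa(x)$ and $\kappa(x)\le1+L^2\mathcal D_y^2/\epsilon^2$. Moreover:

(a) If $y\mapsto f(\hat x,y)+\frac12\langle y,Hy\rangle$ is concave for some $H\succ0$, then $\kappa(x)\le1+8L/\lambda_{\min}(H)$ and $\omega(x)\le1+8L\operatorname{tr}H^{-1}$.

(b) If $g=0$ and $\|\nabla_xf(\hat x,y)-\nabla_xf(\hat x,y')\|\ge s\|y-y'\|$ on $\operatorname{dom}h$ for some $s>0$, then $\kappa(x)\le1+24L^2/s^2$.

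*Proof.* The first claims follow from $\sqrt{2/\pi}\operatorname{diam}S\le w(S)\le\sqrt{n_y}\operatorname{diam}S$ and $S(x)\subseteq\operatorname{dom}h$. Since $q_x(y)\le\mathcal L_x(\hat x,y)$,
$$S(x)\subseteq\{y:\ \mathcal L(\hat x,y)\ge F(\hat x)-\epsilon^2/L\}.\tag{2}$$
In case (a), this set lies in a translate of the ellipsoid $\{\langle y,Hy\rangle\le2\epsilon^2/L\}$, which gives both bounds. In case (b), $3L$-smoothness in $u$ gives $q_x(y)\le\varphi(x)-\|\nabla_u\mathcal L_x(\hat x,y)\|^2/(6L)$. This gradient therefore has norm at most $\sqrt6\,\epsilon$ on $S(x)$, so $s\operatorname{diam}S(x)\le2\sqrt6\,\epsilon$. ∎

Part (b) applies to $f=\sum_iy_i\ell_i(x)$ on the simplex when the gradients $\nabla\ell_i(\hat x)$ are affinely independent. Thus $\kappa(x)$ can be bounded independently of $\epsilon$ although $\mu=0$.

**Definition 2.** A *descent path* is a sequence $x^0,x^1,\dots$ that begins at the initial point and satisfies
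$$\|x^{k+1}-x^k\|=\frac{\epsilon}{4L},\qquad \varphi(x^{k+1})\le\varphi(x^k)-\frac{\epsilon^2}{8L}.$$
It has at most $T\triangleq1+8L\Delta/\epsilon^2$ points. With suprema over descent paths, set
$$\bar\kappa=\sup\frac1T\sum_k\kappa(x^k),\qquad\hat\kappa=\sup\max_k\kappa(x^k),$$
and define $\bar\omega,\hat\omega$ in the same way. The cost of initialization is
$$R_0=\big(L\Delta+L^2\operatorname{dist}^2(y^0,S(x^0))\big)/\epsilon^2 .$$

**Normalization.** Replacing $\mathcal L(z)$ by $L\epsilon^{-2}\mathcal L(\epsilon z/L)$ gives $L=\epsilon=1$. It turns $\sigma,\Delta,\mu$ into $\sigma/\epsilon$, $L\Delta/\epsilon^2$, $\mu/L$, and preserves $\kappa(x),\omega(x),T,R_0$. *From now on, algorithms, lemmas and proofs use these units.* Theorems are stated in the original units.

**Remark 1.** Always $\bar\kappa\le\hat\kappa\le T\bar\kappa$, and the ratio can be of order $T$. In normalized units, take $f=-2x+\eta y(x-t)$ with $y\ge0$, $x^0=0$, $t\ge2$ and $0<\eta\le1$. This describes a constraint that becomes active only at the end. Here
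$$q_x(y)=-2x-1-\eta y(t-1-x)-(\eta y)^2/4 .$$
Hence $\operatorname{diam}S(x)\asymp\eta^{-1}/(1+t-x)$ along the path, so $\hat\kappa\asymp\eta^{-2}$ and $\bar\kappa=\mathcal O(1+\hat\kappa/T)$.

We now describe the method. Given $x$, centers $(u^c,y^c)\in\operatorname{dom}g\times\operatorname{dom}h$, a radius $r$ and a vector $\xi$, a *run* approximately solves
$$\min_{u\in B(u^c,r)}\ \max_{y\in B(y^c,r)}\ \mathcal L_x(u,y)+\frac1r\langle\xi,y\rangle\tag{3}$$
by the solver of Section 4.1. It is *plain* if $\xi=0$, and *tilted* if $\xi\sim N(0,I)$.

The *median* of a list of points is a listed point around which the smallest ball holds more than half of the list. Any two majorities intersect, so
$$\text{if more than half of the list lies in }A,\text{ then }\operatorname{dist}(\text{median},A)\le\operatorname{diam}A.\tag{4}$$

> **Algorithm 1: Proximal descent with backtracking (Prox-B).** Set $(u,y)=(x^0,y^0)$. For $k=0,1,\dots$:
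> 1. Set $(u,y)\leftarrow\mathrm{Search}(x^k,u,y)$ and $G=2(x^k-u)$.
> 2. If $\|G\|\le13/16$, return $x^k$.
> 3. Set $x^{k+1}=x^k-G/(4\|G\|)$.

> **Algorithm 2: Search$(x,u^c,y^c)$.** For $r=4,8,16,\dots$, perform the following *test*. The $i$-th test of the whole method uses $J=\lceil50\ln(6i^2/p)\rceil$.
> 1. Make $J$ independent plain runs. Let $\tilde u$ and $\tilde y$ be the medians of their primal and dual outputs.
> 2. Make $J$ independent tilted runs. A run with tilt $\xi$ and dual output $y'$ raises an *alarm* if $\langle\xi,y'-y^c\rangle>r/4$.
> 3. If $\|\tilde u-u^c\|\le r/2$ and there are at most $J/4$ alarms, accept $r$ and return $(\tilde u,\tilde y)$.

The quantity $1/r^2$ serves as the estimate of the concavity modulus. The test uses only the outputs of the runs and needs no function values.

## 4 Upper Bounds for the WCSC and WCMC Settings

Let $\psi$ be proper, closed and $1$-weakly convex. Let $\pi(x)$ attain the minimum in $\psi^e(x)=\min_u\{\psi(u)+\|u-x\|^2\}$. Strong convexity of this objective yields the standard facts that $\pi$ is $2$-Lipschitz and
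$$\nabla\psi^e(x)=2(x-\pi(x))\in\partial\psi(\pi(x)),\qquad|\psi^e(x+d)-\psi^e(x)-\langle\nabla\psi^e(x),d\rangle|\le\|d\|^2.\tag{5}$$
They imply that multipliers can be warm started.

**Lemma 2.** If $\|d\|\le1/4$, then $S(x)\cap S(x+d)\ne\emptyset$.

*Proof.* Choose $y$ with $\varphi(x)-q_x(y)\le1/4$, and let $u$ minimize $\mathcal L_x(\cdot,y)$. Then $\frac12\|u-\hat x\|^2\le\mathcal L_x(\hat x,y)-q_x(y)\le\frac14$. Applying (5) to $F$ and to $\mathcal L(\cdot,y)$ gives
$$\varphi(x+d)-q_{x+d}(y)\le\tfrac14+2\langle u-\hat x,d\rangle+2\|d\|^2\le\tfrac14+\tfrac{\sqrt2}4+\tfrac18<1.\qquad∎$$

### 4.1 The inner solver

For $z=(u,y)$, let $V(z)=(\nabla_xf(z)+2(u-x),-\nabla_yf(z))$. This map is $3$-Lipschitz, and $\tilde V$ denotes its oracle estimate. Let $\Psi(z)$ be $g(u)+h(y)-\langle\xi,y\rangle/r$ plus the indicator of the two balls in (3). Starting from $z^0=(u^c,y^c)$, a run makes $M=\lceil C_0r^2(1+\sigma^2)\rceil$ extragradient steps
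$$\bar z^{t}=\operatorname{prox}_{\eta\Psi}\big(z^t-\eta\tilde V(z^t)\big),\qquad z^{t+1}=\operatorname{prox}_{\eta\Psi}\big(z^t-\eta\tilde V(\bar z^t)\big),$$
with $\eta=\min\{1/5,\ r/(\sigma\sqrt M)\}$. It outputs the average of the $\bar z^t$. The run is *accurate* if the duality gap of its output in (3) is at most $\theta=5\cdot10^{-5}$.

**Lemma 3.** If $C_0$ is a large enough absolute constant, then for every $\xi$ a run is accurate with probability at least $0.95$.

*Proof.* Let $e_t,\bar e_t$ be the oracle errors at $z^t,\bar z^t$. Add the optimality inequalities of the two proximal steps and use Young's inequality. For every $z\in\operatorname{dom}\Psi$,
$$\begin{aligned}\eta\big[\langle\tilde V(\bar z^t),\bar z^t-z\rangle+\Psi(\bar z^t)-\Psi(z)\big]\le{}&\tfrac12\|z^t-z\|^2-\tfrac12\|z^{t+1}-z\|^2\\&+\tfrac{\eta^2}2\|\tilde V(\bar z^t)-\tilde V(z^t)\|^2-\tfrac12\|\bar z^t-z^t\|^2.\end{aligned}$$
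Since $18\eta^2\le1$, the second line is at most $\eta^2\|\bar e_t-e_t\|^2$. Summing and using convexity-concavity bounds the gap by
$$\frac{r^2}{\eta M}+\frac\eta M\sum_t\|\bar e_t-e_t\|^2+\frac1M\sum_t\langle\bar e_t,z^0-\bar z^t\rangle+\frac{\sqrt2\,r}M\Big\|\sum_t\bar e_t\Big\|.$$
The third term has mean zero. The expected gap is thus at most $5r^2/M+5r\sigma/\sqrt M\le\theta/20$, and Markov's inequality applies. ∎

### 4.2 Stopping guarantees for Search

Fix $x,u^c,y^c$ and $r\ge4$, and write $S=S(x)$. On $B(y^c,r)$, define the concave function
$$q^r(y)=\min_{u\in B(u^c,r)}\mathcal L_x(u,y).$$
Fix a saddle point $(u^r,y^r)$ of (3) with $\xi=0$. By strong convexity, an accurate plain run has primal output within $\sqrt{2\theta}=0.01$ of $u^r$. If more than half of the plain runs are accurate, (4) gives
$$\|\tilde u-u^r\|\le0.03.\tag{6}$$

Call $r$ *valid* if the unrestricted function $\mathcal L_x$ has a saddle point $(\hat x,y^*)$ with $\|\hat x-u^c\|\le r-3/2$ and $\|y^*-y^c\|\le r$.

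**Lemma 4.** Let $r$ be valid. Then $u^r=\hat x$, $\max q^r=q^r(y^*)=\varphi(x)$, and $\{q^r\ge\varphi(x)-1\}\subseteq S$. If more than half of the plain runs are accurate, then
$$\|\tilde u-\hat x\|\le0.03,\qquad\operatorname{dist}(\tilde y,S)\le\operatorname{diam}S.\tag{7}$$

*Proof.* The pair $(\hat x,y^*)$ is also a saddle point on the balls, which proves the first two claims. Suppose $q^r(y)\ge\varphi(x)-1$, and let $u$ attain $q^r(y)$. Then $\frac12\|u-\hat x\|^2\le\mathcal L_x(\hat x,y)-q^r(y)\le1$. As $\sqrt2<3/2$, the point $u$ is interior to its ball and is a global minimizer. Hence $q_x(y)=q^r(y)$ and $y\in S$. In particular, accurate plain runs have dual outputs in $S$, so (7) follows from (4) and (6). ∎

The next lemma is the main step. Part (b) makes no assumption on the curvature of $q_x$.

**Lemma 5.** Let $r^*=40\big(1+\|\hat x-u^c\|+\operatorname{dist}(y^c,S)+w(S)\big)$. With probability at least $1-3e^{-J/50}$, the test at radius $r$ has the following properties.

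(a) More than half of the plain runs are accurate.

(b) If $r$ is accepted, then $r$ is valid.

(c) If $r\ge r^*$, then $r$ is accepted.

*Proof.* Part (a) fails with probability at most $e^{-J/50}$, by Lemma 3 and Hoeffding's inequality.

For (b), first suppose $\|y^r-y^c\|=r$. The dual output $y'$ of an accurate tilted run satisfies
$$q^r(y')+\langle\xi,y'\rangle/r\ge q^r(y)+\langle\xi,y\rangle/r-\theta\qquad\text{for all }y\in B(y^c,r).\tag{8}$$
Take $y=y^r$. Since $q^r(y')\le q^r(y^r)$,
$$\langle\xi,y'-y^c\rangle/r\ge\langle\xi,y^r-y^c\rangle/r-\theta .$$
The point $y^r$ does not depend on $\xi$, so the first term on the right is standard normal. It exceeds $0.26$ with probability above $0.39$. Each tilted run therefore raises an alarm with probability at least $0.39\cdot0.95>0.35$. The chance of at most $J/4$ alarms is at most $e^{-J/50}$.

Outside these two failure events, acceptance implies $\|y^r-y^c\|<r$. By (6), it also implies $\|u^r-u^c\|\le r/2+0.03\le r-3/2$. Neither ball constraint is active, so $(u^r,y^r)$ is a saddle point of the unrestricted convex-concave function $\mathcal L_x$. Thus $r$ is valid.

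For (c), let $r\ge r^*$. Then $S$ is bounded, and a maximizer $y^*$ of $q_x$ satisfies $\|y^*-y^c\|\le\operatorname{dist}(y^c,S)+\sqrt{\pi/2}\,w(S)\le r$. Hence $r$ is valid, and (a) gives $\|\tilde u-u^c\|\le r/40+0.03\le r/2$. Let $y^s$ be the point of $S$ nearest to $y^c$, and put
$$U=\sup_{y_1,y_2\in S}\langle\xi,y_1-y_2\rangle+|\langle\xi,y^s-y^c\rangle| .$$
Since $U\geq0$ and $\mathbf EU\le r/40$, we have $U\le r/4$ with probability at least $0.9$.

Suppose $U\le r/4$ and the tilted run is accurate. Put $t=\varphi(x)-q^r(y')$. By (8) with $y=y^*$,
$$t\le\langle\xi,y'-y^*\rangle/r+\theta .$$
If $t>1$, concavity and Lemma 4 place $y^*+(y'-y^*)/t$ in $S$. Then $\langle\xi,y'-y^*\rangle\le tU$, so $t\le t/4+\theta$, a contradiction. Hence $t\le1$ and $y'\in S$. It follows that $\langle\xi,y'-y^c\rangle\le U\le r/4$, and there is no alarm.

The alarm probability is therefore at most $0.15$, and more than $J/4$ alarms occur with probability at most $e^{-J/50}$. ∎

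### 4.3 Convergence guarantees for Prox-B

**Theorem 1.** Under Assumptions 1 and 2, the following holds with probability at least $1-p$. The iterates of Prox-B form a descent path, and any returned point is $\epsilon$-stationary. If $W=R_0+\sum_k\omega(x^k)$ is finite, the method halts after
$$\mathcal O\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\,W\log\frac{2W}p\Big)$$
oracle calls. In particular, $W\le R_0+T\bar\omega\le R_0+Tn_y\bar\kappa$.

*Proof.* Apply Lemma 5 to each test, conditionally on the past. The failure probabilities sum to at most $\sum_ip/(2i^2)<p$. Assume that no test fails.

Every output of Search then satisfies (7), so $\|G-\nabla\varphi(x^k)\|\le0.06<1/16$. A returned point has $\|\nabla\varphi(x^k)\|\le14/16$. If instead $\|G\|>13/16$, then (5) gives
$$\varphi(x^{k+1})\le\varphi(x^k)-\tfrac14\big(\|G\|-\tfrac1{16}\big)+\tfrac1{16}\le\varphi(x^k)-\tfrac18 .$$
So the iterates form a descent path.

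For $k\ge1$, combine (7), Lemma 2 and the Lipschitz bound on the proximal point. The centers passed to Search satisfy
$$\|\hat x^k-u^c\|\le0.53,\qquad\operatorname{dist}(y^c,S(x^k))\le2\operatorname{diam}S(x^{k-1}).\tag{9}$$
By Lemma 5(c), the accepted radius $r_k$ is at most $2r^*$. Thus $r_k^2\le C(\omega(x^{k-1})+\omega(x^k))$. For $k=0$, the inequality $\|\hat x^0-x^0\|^2\le\Delta$ gives $r_0^2\le C(R_0+\omega(x^0))$.

Hence $\sum_kr_k^2\le CW$. There are $\mathcal O(W)$ tests, so $J=\mathcal O(\log(2W/p))$ throughout. A test at radius $r$ costs $\mathcal O(Jr^2(1+\sigma^2))$ calls, and the radii within one Search are geometric. Summing proves the bound. ∎

When $n_y$ is large and the conditioning is nearly uniform, it is cheaper to omit most tests. **Prox-B+** interleaves independent processes $\ell=0,1,\dots$ and returns the first point reported.

- Process $0$ is Prox-B.
- Process $\ell\ge1$ calls Search at $x^0$. At later iterates it replaces Search by step 1 of Algorithm 2, with the fixed radius $2^{\ell+1}$. When $\|G\|\le13/16$, it calls Search at that iterate and recomputes $G$. It reports the iterate if now $\|G\|\le15/16$, and otherwise ends without a report.

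Process $\ell$ uses $p/((\ell+1)(\ell+2))$ in place of $p$, and counts each batch of plain runs as a test. In round $t=1,2,\dots$, it makes one oracle call if $(\ell+1)^2$ divides $t$.

**Theorem 2.** Under Assumptions 1 and 2, the following holds with probability at least $1-p$. Any point returned by Prox-B+ is $\epsilon$-stationary. If $\hat\kappa<\infty$, the method halts after
$$\tilde{\mathcal O}\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\big(T\min\{\bar\omega,\hat\kappa\}+\hat\omega+R_0\big)\Big)$$
oracle calls, where $\bar\omega\le n_y\bar\kappa$ and $\hat\omega\le n_y\hat\kappa$.

*Proof.* With probability at least $1-p$, no test in any process fails. Every report is based on Search, so it satisfies $\|\nabla\varphi\|\le15/16+1/16$. A process that needs $N$ calls finishes within $2(\ell+1)^2N$ calls overall. Theorem 1 thus gives the bound involving $\bar\omega$.

Take the least $\ell\ge1$ with $2^{\ell+1}\ge3\sqrt{\hat\kappa}$. Suppose (7) has held through iterate $k-1$ of this process. Then $x^k$ extends a descent path and (9) holds. A maximizer of $q_{x^k}$ lies within
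$$2\operatorname{diam}S(x^{k-1})+\operatorname{diam}S(x^k)\le3\sqrt{\hat\kappa}$$
of $y^c$. The fixed radius is therefore valid, and Lemma 4 gives (7) at iterate $k$.

By induction, the process reaches $\|G\|\le13/16$ within $T$ iterates. The recomputed estimate differs by less than $2/16$, so the point is reported. The two calls to Search cost $\tilde{\mathcal O}((1+\sigma^2)(R_0+\hat\omega))$, and the other iterates cost $\tilde{\mathcal O}((1+\sigma^2)T\hat\kappa)$. Interleaving adds a factor $\mathcal O(\log^2(2\hat\kappa))$. ∎

**Remark 2.** Let $\sigma\ge\epsilon$ and $y^0\in S(x^0)$, with $\epsilon$ small. By Lemma 1, Theorem 2 gives $\tilde{\mathcal O}(\kappa L\Delta\sigma^2\epsilon^{-4}+n_y\kappa\sigma^2\epsilon^{-2})$ for WCSC problems. For WCMC problems its leading term is $\tilde{\mathcal O}(L^3\mathcal D_y^2\Delta\sigma^2\epsilon^{-6})$. These leading terms are the optimal tuned rates. If Lemma 1(b) holds with a fixed $s$ along descent paths, the rate is $\epsilon^{-4}$ even though $\mu=0$.

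**Remark 3.** Suppose that $y^0\in S(x^0)$, and that $\Delta$ and bounds $\kappa_k\ge\kappa(x^k)$ are supplied. The same induction shows that the radii $4\sqrt{\kappa_0+\Delta}$ and $4\sqrt{\max\{\kappa_{k-1},\kappa_k\}}$, in normalized units, are valid without testing. A method told the local condition numbers thus needs $\tilde{\mathcal O}((1+\sigma^2/\epsilon^2)T(1+\bar\kappa))$ calls. A method told only $\hat\kappa$ needs $\tilde{\mathcal O}((1+\sigma^2/\epsilon^2)T\hat\kappa)$.

## 5 Lower Bounds

In this section $\sigma>0$, and algorithms may be arbitrary, adaptive and randomized.

### 5.1 A hidden flat direction

**Lemma 6.** Let $f_\vartheta$ be drawn from a finite family of instances with common $g,h,x^0,y^0$. Suppose that a smooth function $f^\circ$ satisfies $\mathbf E_\vartheta\|\nabla f_\vartheta-\nabla f^\circ\|^2\le\gamma$ at every feasible point. Then the instances have oracles satisfying Assumption 2 with the following property.

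The execution of any algorithm on $f_\vartheta$ can be coupled with its execution on exact gradients of $f^\circ$, the latter being independent of $\vartheta$. For $N\le\sigma^2/(4\gamma)$, the two agree through $N$ calls with probability at least $3/4$.

*Proof.* At a query, let $d=\nabla f_\vartheta-\nabla f^\circ$ and $\alpha=\|d\|^2/(\|d\|^2+\sigma^2)$. Return $\nabla f^\circ+d/\alpha$ with probability $\alpha$, and $\nabla f^\circ$ otherwise. This oracle is unbiased and has variance at most $\sigma^2$.

Give both executions the same internal randomness. The queries made against $f^\circ$ do not depend on $\vartheta$. So the first disagreement occurs at any given call with probability at most $\gamma/\sigma^2$. ∎

Fix $b=64$. For $t\in\mathbb R$, $m\ge0$ and $\zeta\in\{\pm1\}^m$, let $a=(t,\zeta)\in\mathbb R^{m+1}$ and $\varrho^2=b^2+m$. Define
$$v(s)=\tfrac12\|s\|^2+\tfrac14\big(\varrho^2-\|s-a\|^2\big)_+ ,$$
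and let $Q=Q_{t,\zeta}$ be the convex conjugate of $v$.

**Lemma 7.** The function $Q$ is convex and $2$-smooth, and $Q(z)\le\frac12\|z\|^2$. Furthermore:

(a) $\max_z\{xz_1-Q(z)\}=\frac12x^2+\frac14(b^2-(x-t)^2)_+$.

(b) If $|t|<b$, the unique minimizer of $Q$ is $a/2$.

(c) For uniform $\zeta$ and every $z$, $\ \mathbf E_\zeta\|\nabla Q(z)-z\|^2\le\dfrac{C}{m+1}\,e^{-(z_1-t)^2/b^2}$.

*Proof.* The function $v$ is the maximum of $\frac12\|s\|^2$ and a quadratic with Hessian $I/2$. So it is $\frac12$-strongly convex and dominates $\frac12\|s\|^2$. This gives the first claims, and the maximum in (a) equals $v(xe_1)$.

The subgradients of $v$ at $s$ are $s-\frac\lambda2(s-a)$. Here $\lambda=1$ inside $B(a,\varrho)$, $\lambda=0$ outside it, and $\lambda\in[0,1]$ on its boundary. Part (b) follows from $\arg\min Q=\partial v(0)$.

Inverting $\partial v$ gives $\nabla Q(z)=z$ outside the ball. Inside it,
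$$\nabla Q(z)=a+\min\{2,\varrho/\|z-a\|\}(z-a).$$
Write $z=(z_1,z_\perp)$. Then
$$\|\nabla Q(z)-z\|\le(\varrho-\|z-a\|)_+\le\frac{Z_+}\varrho,$$
where
$$Z=\varrho^2-\|z-a\|^2=b^2-(z_1-t)^2+2\langle\zeta,z_\perp\rangle-\|z_\perp\|^2.$$
Now $Z_+^2\le b^4e^{Z/b^2}$, and $\mathbf Ee^{2\langle\zeta,z_\perp\rangle/b^2}\le e^{2\|z_\perp\|^2/b^4}\le e^{\|z_\perp\|^2/b^2}$. Therefore $\mathbf EZ_+^2\le eb^4e^{-(z_1-t)^2/b^2}$. Since $\varrho^2\ge m+1$, part (c) follows. ∎

Thus $Q$ changes the primal function by a constant amount, while every fixed query sees a mean squared signal of only $\mathcal O(1/(m+1))$.

### 5.2 The cost of adapting

Let $\mathcal P(\bar K,\hat K)$ be the class of instances that satisfy Assumptions 1 and 2, have dual dimension $n_y$, and obey
$$\varphi(x^0)-F^*\le\Delta,\qquad y^0\in S(x^0),\qquad\bar\kappa\le\bar K,\qquad\hat\kappa\le\hat K .$$
By Remark 1, nothing is lost by assuming $\bar K\le\hat K\le T\bar K$.

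**Theorem 3.** Let $n_y\ge3$, $L\Delta/\epsilon^2\ge C$ and $C\le\bar K\le\hat K\le T\bar K$. Suppose that on every instance of $\mathcal P(\bar K,\hat K)$, an algorithm returns an $\epsilon$-stationary point within $N$ calls with probability greater than $1/2$. Then
$$N\ge c\,\min\{n_y\bar K,\hat K\}\,\frac{L\Delta\sigma^2}{\epsilon^4}.$$
For $\sigma\ge\epsilon$, Theorem 1 and Remark 3 match this bound up to logarithmic factors.

*Proof.* **The instances.** Let $C_1$ be the absolute constant in (11) below, and set
$$n=\lfloor\Delta/810\rfloor\ge8,\qquad R^2=\bar K/C_1\ge1,\qquad m=\min\{n_y-2,\lfloor\hat K/\bar K\rfloor,n\}\geq 1.$$
Draw $i\in\{1,\dots,n\}$, $j\in\{1,\dots,8\}$ and $\zeta\in\{\pm1\}^m$ independently and uniformly. Put $t=200i$ and $t'=400n+2j$.

Take $x\in\mathbb R$ and $g=0$. The dual variable is $y=(y_0,Rz)$ with $z\in\mathbb R^{m+1}$. The indicator $h$ restricts $y_0$ to $[0,4Rn]$ and fixes any further coordinates at zero. Define
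$$f(x,y)=\tfrac14\big[xz_1-\tfrac12x^2-Q_{t,\zeta}(z)\big]-2x+\frac{y_0}{Rn}(x-t').$$
This function is concave in $y$, and its gradient is Lipschitz with constant at most $3/4+1/(Rn)\le1$. By Lemma 7(a),
$$F(x)=-2x+\tfrac1{16}\big(b^2-(x-t)^2\big)_++4(x-t')_+ .\tag{10}$$
So $F$ is a downward slope with a bump at $t$ and a minimum at $t'$.

Start at $x^0=0$ and $y^0=(0,Re_1)$. Then $\varphi(0)-F^*\le2t'\le810n\le\Delta$. The optimality conditions show that $(1,y^0)$ is a saddle point of $\mathcal L_0$, so $y^0\in S(x^0)$.

**Descent paths stop at the bump.** The slopes of $F$ have magnitude at most $10$, so $|x-\hat x|\le5$ by (5). Hence $\varphi'=-2$ on $(-\infty,t-70]$ and $\varphi'\ge2$ on $[t-58,t-38]$. A descent path has steps $\pm1/4$ and never repeats a point. It therefore has the form $0,\frac14,\frac24,\dots$ and stays in $[0,t-58]$.

**Local condition numbers.** Let $x$ lie on such a path. Put $k=t-\hat x\ge t-x-5\geq53$ and $s=\hat xe_1$. By (2), every $y\in S(x)$ satisfies
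$$\tfrac14\big[v(s)+Q(z)-\langle s,z\rangle\big]+\frac{y_0}{Rn}(t'-\hat x)\le1 .$$
Both terms are nonnegative, and $t'-\hat x\ge200n$. So $y_0\le R$. Moreover, $Q(z)\ge\langle s+d,z\rangle-v(s+d)$ for every $d$, which gives
$$\langle z-s,d\rangle\le4+\tfrac12\|d\|^2+\tfrac14\big(\varrho^2-\|s+d-a\|^2\big)_+ .$$
Let $\|d\|=\tau\triangleq\min\{1,(k-1)^2/(2\sqrt m)\}$. Then
$$\|s+d-a\|^2\ge(k-1)^2+m-2\sqrt m\,\tau\ge m,$$
so $\langle z-s,d\rangle\le4.5+b^2/4$. Maximizing over such $d$ gives $\|z-s\|\le C/\tau$, and hence $\kappa(x)\le CR^2(1+m/k^4)$.

A path has $\mathcal O(n)$ points, and the sum of $k^{-4}$ along it is $\mathcal O(1)$. Since $m\le n\le T$,
$$\bar\kappa\le C_1R^2=\bar K,\qquad\hat\kappa\le C_1R^2m\le\hat K.\tag{11}$$
Every instance therefore belongs to the class.

**Information.** Obtain $f^\circ$ by replacing $Q$ with $\frac12\|z\|^2$ and $t'$ with $400n$. The primal gradients of $f$ and $f^\circ$ coincide. Their derivatives in $y_0$ differ by at most $16/(Rn)$. Lemma 7(c) gives, at every point,
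$$\mathbf E\|\nabla f-\nabla f^\circ\|^2\le\frac{256}{R^2n^2}+\frac C{R^2m}\cdot\frac1n\sum_{i=1}^ne^{-(z_1-200i)^2/b^2}\le\frac{C}{R^2mn}.$$

By (5) and (10), every $1$-stationary point lies within $65$ of $t$ or within $1/2$ of $t'$. A point independent of $(i,j)$ does so with probability at most $1/n+1/8\le1/4$. If $N\le c\sigma^2R^2mn$, Lemma 6 bounds the average success probability by $1/4+1/4$. Finally, $n\ge cT$ and $R^2m\ge c\min\{n_y\bar K,\hat K\}$. ∎

**Remark 4.** These instances are much worse conditioned near $t'$, which no descent path reaches. Theorem 3 is a statement about guarantees that depend only on the conditioning along descent paths.

### 5.3 The cost of stopping

Call a method *sound* if it halts with a wrong answer with probability at most $1/10$ on every WCSC instance satisfying Assumptions 1 and 2, whatever the value of $\mu>0$. The next result shows that the term $\hat\omega$ in Theorem 2 cannot be removed, even when the starting point is a solution.

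**Theorem 4.** Let $H=\operatorname{diag}(\mu_1,\dots,\mu_{n_y})$ with $0<\mu_1\le\dots\le\mu_{n_y}\le L/4$. Let $x\in\mathbb R$, $g=h=0$, and
$$f^\circ(x,y)=\tfrac12\sqrt{L\mu_1}\,xy_1-\tfrac12\langle y,Hy\rangle .$$
Start a sound method for finding $\epsilon$-stationary points at $(0,0)$, and give it exact gradients of $f^\circ$. With probability at least $1/2$, it does not halt within
$$c\,\frac{L\sigma^2}{\epsilon^2}\max_j\frac j{\mu_j}\ \ge\ c\,\frac{\sigma^2}{\epsilon^2}\cdot\frac{L\operatorname{tr}H^{-1}}{1+\ln n_y}$$
calls. For $H=\mu I$, the left side is $c\,n_y\kappa\sigma^2/\epsilon^2$.

*Proof.* Put $z_j=2\sqrt{\mu_j}\,y_j$, so that $f^\circ=\frac14[xz_1-\frac12\|z\|^2]$. Its primal function is $x^2/8$, and $\varphi'(x)=2x/9$. The correct answers are the points with $|x|\le4.5$.

Fix $j=m+1$. Form $f_\zeta$ by replacing $\frac12(z_1^2+\dots+z_j^2)$ with $Q_{32,\zeta}(z_1,\dots,z_j)$. By Lemma 7(a), its primal function $F_\zeta$ has slope $4+x/8\ge3$ on $[-6,-5]$.

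For $\nu\in(0,1)$, the function $(1-\nu)f_\zeta+\nu f^\circ$ is $1$-smooth and strongly concave in $y$. Its primal function is convex. Since $f_\zeta\ge f^\circ$, this primal function increases to $F_\zeta$ as $\nu\downarrow0$. Comparing its values at $-6$ and $-5$ shows that, for small $\nu$ and every $\zeta$, all its subgradients on $[-5,\infty)$ are at least $2$. By (5), no point with $|x|\le4.5$ is $1$-stationary for this instance.

By Lemma 7(c), Lemma 6 applies with $\gamma=C\mu_j/j$. Suppose that on $f^\circ$ the method halts within $\sigma^2/(4\gamma)$ calls with probability above $1/2$. By soundness, it does so with $|x|\le4.5$ with probability above $0.4$. On some perturbed instance it then gives a wrong answer with probability above $0.4-0.25>0.1$, a contradiction.

The displayed inequality follows by summing $1/\mu_i\le i^{-1}\max_j(j/\mu_j)$ over $i$. ∎

For $\sigma\ge\epsilon$, Theorem 1 and Lemma 1(a) match this bound for every such $H$, up to logarithms. Letting $\sigma\to\infty$ also shows that no method is sound for all finite variances and halts reliably. So the input $\sigma$ cannot simply be dropped, as in the theorem of Bahadur and Savage (1956).

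Checking (M1) at a given point requires estimating $\nabla\Phi(x)=\nabla_xf(x,y_*)$, where $y_*$ maximizes $\mathcal L(x,\cdot)$. Here the dimension enters twice.

**Theorem 5.** Consider WCSC instances with unknown $\mu>0$, and the task of estimating $\nabla\Phi(x)$ within $\epsilon$ at a given $x\in\operatorname{dom}g$.

(a) With probability at least $1-p$, one can halt with a correct estimate after
$$\tilde{\mathcal O}\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(n_y^2\kappa^2+\frac{L^2\|y^0-y_*\|^2}{\epsilon^2}\Big)\Big)$$
calls.

(b) For $\kappa\ge4$, there is an instance with $n_x=n_y$ and $y^0=y_*$ on which every sound method needs more than $c\,n_y^2\kappa^2\sigma^2/\epsilon^2$ calls with probability at least $1/2$.

*Proof.* (a) Freeze the primal variable by replacing $g$ with the indicator of $\{x\}$. In stage $j=0,1,\dots$, run Search rescaled to accuracy $\epsilon_j=2^{-j}$. Center stage $0$ at $y^0$ and each later stage at the previous dual output. Stop once the accepted radius, in the unscaled variables, is at most $1/2$. Validity then gives $\|y_*-y^c\|\le1/2$. A median of minibatch means estimates $\nabla_xf(x,y^c)$ within $1/2$, and hence $\nabla\Phi(x)$ within $1$.

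The multiplier set of stage $j$ contains $y_*$ and has diameter at most $\epsilon_j\sqrt{8\kappa}$. By (7) and Lemma 5, stage $j\ge1$ accepts a radius of at most $C\epsilon_j\sqrt{n_y\kappa}$. It costs $\tilde{\mathcal O}(n_y\kappa(1+4^j\sigma^2))$ calls, and the last stage has $4^j=\mathcal O(n_y\kappa)$. Stage $0$ costs $\tilde{\mathcal O}((1+\sigma^2)(n_y\kappa+\|y^0-y_*\|^2))$. Summing proves (a).

(b) Take $g=h=0$, $x=0$ and $f^\circ=\frac12\langle x,y\rangle-\frac\mu2\|y\|^2$, so that $\nabla\Phi(0)=0$. With $m=n_y-1$ and $\lambda=\sqrt{n_y}/16$, define the $1$-smooth function
$$f_\zeta=\tfrac12\langle x,y\rangle-\mu\lambda^{-2}Q_{1,\zeta}(\lambda y).$$
By Lemma 7(b), its unique maximizer at $x=0$ is $a/(2\lambda)$, which has norm $8$.

The maximizer for the strongly concave function $(1-\nu)f_\zeta+\nu f^\circ$ has norm at most $8$ and tends to this point as $\nu\downarrow0$. For small $\nu$, that instance has $\|\nabla\Phi(0)\|>2$. No estimate is then correct for both it and $f^\circ$.

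By Lemma 7(c), Lemma 6 applies with $\gamma=C\mu^2/(\lambda^2n_y)=\mathcal O(\mu^2/n_y^2)$. The coupling argument of Theorem 4 completes the proof. ∎

## 6 Conclusion

Stochastic backtracking can replace the worst condition number of a nonconvex-concave problem by an average along the run. In the worst case this costs a factor equal to the dual dimension, and no algorithm avoids it. The same random test certifies primal stationarity without a concavity modulus, at optimal cost up to logarithms.

Our methods take $L$, which defines (M3), and $\sigma$ as inputs, and their constants are not optimized. Optimality is proved for $\sigma\ge\epsilon$ and gradient oracles of bounded variance. The best dependence on $n_y$ under light-tailed noise, and the best rate for $\sigma\ll\epsilon$, remain open.
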